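# Price Ceilings and Nested Auctions: A Strongly Polynomial Õ(n⁴) Algorithm for Linear Exchange Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic, strongly polynomial algorithm for exchange (Arrow–Debreu) markets with linear utilities and arbitrary endowments. It computes an exact equilibrium with positive prices, or decides that none exists, in $O(n^4\log^5 n)$ arithmetic operations, where $n$ is the number of agents plus goods. The previous strongly polynomial bound was $O(n^9m\log^2 n)$ for markets with $m$ nonzero utilities. Up to logarithmic factors, our bound equals Orlin's bound for dense Fisher markets, which are a special case. The algorithm first computes a ceiling on the prices of approximate equilibria, and then runs an ascending auction from that ceiling. The auction is organized recursively, so that a step that reprices a whole set of goods costs only polylogarithmic amortized time.

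## 1 Introduction

This paper concerns the exact computation of equilibria in the *linear exchange model*. Each agent owns a bundle of divisible goods, sells it at the market prices, and spends the proceeds so as to maximize a linear utility function. Existence of equilibria was established in great generality by Arrow and Debreu [1], and Gale [11] determined when the linear model has one. Eaves [8] gave a finite algorithm based on complementary pivoting.

Polynomial algorithms for the problem are of two kinds. The first kind uses convex programming. Jain [15] applied the ellipsoid method. Ye [19] gave an interior point method with $O(n^4L)$ arithmetic operations, where $L$ is the bit length of the input. Devanur, Garg and Végh [4] gave a convex program with flow constraints.

The second kind is combinatorial. It began with the algorithm of Devanur, Papadimitriou, Saberi and Vazirani [5] for the Fisher model, in which budgets are fixed. Duan and Mehlhorn [7] extended the approach to exchange markets in which each agent owns one good. Duan, Garg and Mehlhorn [6] improved the running time to $O(n^7\log^3(nU))$ for integer utilities bounded by $U$, and Chaudhury and Mehlhorn [3] treated general endowments.

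All these bounds depend on the size of the numbers. Orlin [18] gave a strongly polynomial algorithm for the Fisher model with $O(n^4\log n)$ operations. For the exchange model, the question was settled by J. Garg and Végh [12]. Their algorithm takes $O(n^9m\log^2n)$ operations when each agent owns one good and $m$ utilities are nonzero, and we know of no better strongly polynomial bound. On dense instances the bounds for the two models thus differ by a factor of about $n^7$. This gap also affects problems that have been reduced to exchange markets, such as Arctic auctions [2] and thin flows in dynamic traffic equilibria [20].

Our starting point is the roll-back scheme of R. Garg and Kapoor [14]. They showed that approximate equilibrium prices in a Fisher market are close to the exact ones. The auction of [13] can therefore be restarted at prices from which it has only a short way to climb. They noted that in the exchange model this is complicated by feedback, since an error in the prices changes the incomes. We carry out a plan of this kind for the exchange model, and obtain the following result.

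**Theorem 1.** *Consider a linear exchange market with rational data, arbitrary endowments and $n$ agents and goods in total, in which every agent values some good. A deterministic algorithm finds an exact equilibrium with positive prices, or decides that there is none, using $O(n^4\log^5n)$ additions, subtractions, multiplications, divisions and comparisons. All numbers that it computes have size polynomial in the size of the input.*

The bound does not improve for sparse markets, and it gives nothing new for the Fisher model.

The algorithm has at most $n$ stages. Each stage identifies a good that is a best buy for some agent at equilibrium, and contracts the pair. This framework is due to Orlin [18] and, for exchange markets, to Garg and Végh [12]. We carry out a stage in $O(n^3\log^5 n)$ operations, by means of three ingredients.

The first is a *price ceiling*. This is a price vector with small imbalance that dominates every price vector whose imbalance is smaller by a certain polynomial factor. An auction started at the ceiling must finish its stage before any price has grown by more than a polynomial factor. Garg and Végh boost prices in a similar way, by approximating a linear program with a general system of two-variable inequalities. We show that two linear-algebra computations and $O(n)$ shortest path computations suffice.

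The second is an analysis of the feedback. As in [5, 7], our auction moves money from agents with high surplus to agents with low surplus, and progress is measured by a convex function of the surpluses. When the prices of a set rise, part of the money returns to that set. We use a separate potential for each scale of surplus, and charge the returning money to the growth of the prices. This shows that $\tilde O(n^3)$ elementary bids suffice. No maximum flow is computed during the auction.

The third is a way to execute the bids cheaply. A single bid may change $\Omega(n)$ prices and $\Omega(n^2)$ money flows. However, while the bidding concerns a narrow window of surplus values, everything above the window can be treated as one node, and so can everything below it. We nest such windows, halving the number of nodes at each level. The idea is reminiscent of recursive blocking in lattice reduction [17].

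Section 2 defines the model and restates it as a network problem. Section 3 shows what can be learned from an approximate equilibrium and constructs the ceiling. Section 4 gives the main algorithm and the elementary bid. Section 5 describes and analyzes the nested auction. Section 6 bounds the size of the numbers and completes the proof.

## 2 Market Model and Preliminaries

There is a set $B$ of agents and a set $G$ of goods. Agent $i$ owns $E_{ij}\ge0$ units of good $j$, and units are chosen so that $\sum_iE_{ij}=1$. Her utility per unit of good $j$ is $U_{ij}\ge0$, and $U_{ij}>0$ for at least one $j$. An *equilibrium* consists of prices $p>0$ and an allocation $X\ge0$ such that

$$\sum_iX_{ij}=1,\qquad \sum_jX_{ij}p_j=\sum_jE_{ij}p_j,\qquad X_{ij}>0\ \Rightarrow\ \frac{U_{ij}}{p_j}=\max_k\frac{U_{ik}}{p_k}. \tag{1}$$

We use a more general formulation that is closed under contraction. A *network* has a node set $V$ and, for distinct nodes $u,v$, a *rate* $a_{uv}\ge0$ and a *gain* $\gamma_{uv}\ge0$. The pair $(u,v)$ is an *income arc* if $a_{uv}>0$, and a *bid arc* if $\gamma_{uv}>0$.

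A price vector $y>0$ is *feasible* if $\gamma_{uv}y_u\le y_v$ on all bid arcs. A bid arc is *tight* if equality holds. We consider only networks that have a feasible price vector.

At prices $y$, the income arc $(u,v)$ carries $a_{uv}y_u$ units of money. The net income of $v$ is the linear function

$$b_v(y)=\sum_ua_{uv}y_u-\sum_wa_{vw}y_v.$$

A *state* $(y,f)$ consists of a feasible $y$ and a flow $f\ge0$ on the tight bid arcs. The *surplus* of $v$ is

$$\sigma_v=b_v(y)+\sum_uf_{uv}-\sum_wf_{vw}.$$

We write $\sigma(S)$ and $b_S(y)$ for sums over a set $S$, and $f^{\rm in}(S)$ and $f^{\rm out}(S)$ for the flow on bid arcs entering and leaving $S$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm. Since $\sigma(V)=0$, the *total surplus* is

$$M=\sum_v\max(\sigma_v,0)=\max_S\sigma(S)=\|\sigma\|/2.$$

A state with $M=0$ is an *equilibrium* of the network.

A market gives a network on $V=B\cup G$ with $\gamma_{ij}=U_{ij}$ and $a_{ji}=E_{ij}$. Any positive prices for the goods extend to a feasible vector by setting $y_i=\min_jy_j/U_{ij}$. With $p_j=y_j$ and $X_{ij}=f_{ij}/p_j$, the conditions (1) say exactly that $(y,f)$ is an equilibrium of the network.

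**Lemma 1.** *If an income arc joins two different strongly connected components of a network, there is no equilibrium. Otherwise, equilibria of the components can be combined into an equilibrium of the network in $O(|V|^2)$ operations.*

*Proof.* At equilibrium the money on all arcs forms a circulation that is positive on every income arc. Hence every income arc lies on a cycle. For the second claim, take the components in topological order. Multiply the prices and flows of each by a factor large enough to satisfy the bid arcs that enter it. ∎

From now on the network is strongly connected, and $n$ denotes its number of nodes. The algorithm will show that such a network always has an equilibrium. The case $n=1$ is trivial, so we assume $n\ge2$.

## 3 Approximate Equilibria and Price Ceilings

In an exchange market, a small error in the budgets does not imply a small error in the prices. Take two agents and two goods. Agent $i$ values only good $i$, and owns $1-\delta$ of it and $\delta$ of the other good. The equilibrium prices are equal. Yet at prices $(2,1)$ both goods clear and both budgets are met within a factor $1+\delta$, however small $\delta$ is.

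We therefore extract two other kinds of information from approximate solutions: arcs that can be assumed tight, and upper bounds on prices.

### Abundant arcs

A bid arc $e=(u,v)$ is *abundant* in a state if $f_e>M$.

To *contract* $e$, substitute $y_u=y_v/\gamma_{uv}$ and merge $u$ into $v$. For $w\notin\{u,v\}$, the resulting network $N/e$ has

$$a'_{vw}=a_{vw}+a_{uw}/\gamma_{uv},\qquad a'_{wv}=a_{wv}+a_{wu},$$

$$\gamma'_{vw}=\max(\gamma_{vw},\gamma_{uw}/\gamma_{uv}),\qquad \gamma'_{wv}=\max(\gamma_{wv},\gamma_{wu}\gamma_{uv}).$$

It is strongly connected. An abundant arc is tight at a feasible vector, so $N/e$ has a feasible vector and $\gamma_{uv}\gamma_{vu}\le1$. Hence the substitution *lifts* every feasible vector of $N/e$ to a feasible vector of $N$.

The next theorem is a version of the edge-revealing principle of [12, 18].

**Theorem 2.** *If $e$ is abundant in some state of $N$, then every equilibrium price vector of $N/e$ lifts to an equilibrium price vector of $N$.*

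*Proof.* Let $e=(u,v)$ be abundant in $(y,f)$, and let $y^*$ be the lifted vector. Scale $y^*$ so that $y^*_v=y_v$. Then also $y^*_u=y_u$.

Place each equilibrium flow of $N/e$ on an original arc that attains the maximum gain, and choose $f^*_e$ to balance $u$. This gives a vector $f^*$ on the $y^*$-tight arcs with zero surpluses. Only its entry $f^*_e$ can be negative.

Suppose that no nonnegative flow on the $y^*$-tight arcs gives zero surpluses. By the feasibility theorem for flows [10], there is a set $R$ with $b_R(y^*)>0$ that no $y^*$-tight arc leaves. Then $f^{*\,\rm in}(R)=-b_R(y^*)<0$, so $e$ enters $R$. Put

$$S=\{w:y^*_w>y_w\}\ \cup\ \{w\in R:y^*_w=y_w\}.$$

The arc $e$ enters $S$. Since $y^*\ge y$ on $S$ and $y^*\le y$ outside $S$, we have $b_S(y)\ge b_S(y^*)$.

If an arc $(p,q)$ with $f_{pq}>0$ leaves $S$, then

$$\gamma_{pq}y^*_p\ge\gamma_{pq}y_p=y_q\ge y^*_q\ge\gamma_{pq}y^*_p .$$

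Equality holds throughout, so the arc is $y^*$-tight and leaves $R$. This is impossible, and therefore $f^{\rm out}(S)=0$.

If an arc $(p,q)$ with $f^*_{pq}\ne0$ enters $S$, then

$$\gamma_{pq}y_p\ge\gamma_{pq}y^*_p=y^*_q\ge y_q\ge\gamma_{pq}y_p .$$

Again equality holds, so the arc enters $R$. Thus $f^{*\,\rm in}(S)\le f^{*\,\rm in}(R)<0$, and $b_S(y^*)=f^{*\,\rm out}(S)-f^{*\,\rm in}(S)>0$.

Together these give $\sigma(S)=b_S(y)+f^{\rm in}(S)>f_e>M$, a contradiction. ∎

### The ceiling

**Theorem 3.** *In $O(n^3)$ operations on numbers of polynomial size, one can find either a feasible $y$ with $b(y)=0$, or a feasible $\bar y$ such that*

$$\|b(\bar y)\|\le12n^5\qquad\text{and}\qquad y\le\|b(y)\|\,\bar y\quad\text{for every feasible }y. \tag{2}$$

In the first case $(y,0)$ is an equilibrium. In the second case we call $\bar y$ a *ceiling*.

The proof replaces the condition $\|b(y)\|\le1$ by fewer than $2n$ additive constraints and some upper bounds. It then gives each additive constraint a multiplicative tolerance, so that the system can be solved by shortest paths.

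**Lemma 2.** *If $z\in\mathbb R^V$ and $z_v=0$, then $a_{uv}|z_u|\le\|b(z)\|$ for every $u\neq v$.*

*Proof.* By symmetry assume $z_u>0$, and let $S=\{w:z_w>0\}$. Every income arc crossing the boundary of $S$ contributes a nonnegative amount to $-b_S(z)$. The arc $(u,v)$ contributes $a_{uv}z_u$. ∎

Consider the graph of the income arcs alone. Call its sink components *classes*, and let $T$ be the set of remaining nodes. We use two standard facts about Markov chains.

- For each class $K$ there is a vector $\pi^K$, positive on $K$ and zero elsewhere, with $b(\pi^K)=0$.
- For $v\in T$, the value $b_v(y)$ depends only on the coordinates in $T$. The restriction of $-b$ to $T$ has a nonnegative inverse.

By the second fact there is a vector $\pi^T$, positive on $T$ and zero elsewhere, with $b_v(\pi^T)=-1$ on $T$. Under $\pi^T$ exactly $|T|$ units of money leave $T$, so $\|b(\pi^T)\|=2|T|$. Put $\pi=\pi^T+\sum_K\pi^K$. Gaussian elimination computes $\pi$ in $O(n^3)$ operations on numbers of polynomial size [9].

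In the rest of this section we use the variables $x_v=y_v/\pi_v$, and we put $c_{uv}=a_{uv}\pi_u$ and $g_{uv}=\gamma_{uv}\pi_u/\pi_v$. Call an income arc *inner* unless it goes from $T$ to a class.

Take a maximum spanning forest of the inner arcs with respect to $c$, ignoring directions. For each forest edge $\{u,v\}$ of weight $c$, create two *links* $(u,v)$ and $(v,u)$, each with *allowance* $r=3n/c$. Call $x\ge0$ *admissible* if

$$g_{uv}x_u\le x_v\ \text{ on bid arcs},\qquad x_u-r_s\le x_v\ \text{ on links }s=(u,v),\qquad x_v\le1\ \text{ on }T.$$

**Lemma 3.** *If $y$ is feasible and $\|b(y)\|\le1$, then $x$ is admissible.*

*Proof.* The first condition is feasibility. On $T$ we have $-b(y)\le-b(\pi^T)$, which gives the third condition.

For an inner arc $(u,v)$, let $K$ be its class, or $K=T$ if the arc lies in $T$. Lemma 2 applied to $z=y-x_v\pi^K$ gives $c_{uv}|x_u-x_v|\le1+2n\le3n$. This is the second condition. ∎

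The gain of a path or cycle is the product of the gains of its arcs.

**Lemma 4.** *In $O(n^3)$ operations on numbers of polynomial size, one can find a number $\epsilon_s\in[0,1]$ for each link $s$ such that:*

*(i) if bid arcs have gain $g$ and links have gain $1-\epsilon_s$, no cycle has gain greater than 1;*

*(ii) $\epsilon_sx_u\le3n\,r_s$ for every link $s=(u,v)$ and every admissible $x$.*

*Proof.* We make two passes over the links.

*First pass.* Give every link the gain $\kappa=n/(n+1)$. Suppose that some simple cycle has gain greater than 1. It contains a link, because a feasible price vector exists. Choose $z>0$ on its nodes so that $z_q\le(\text{gain of }(p,q))\cdot z_p$ on each of its arcs. Let $s=(u,v)$ be its link with least $z_u/r_s$.

We claim that $x_u<(n+1)r_s$ for every admissible $x$. Suppose not, and put $\lambda=x_u/z_u$. Walk around the cycle from $u$, maintaining $x_p\ge\lambda z_p$. At a link $s'=(p,q)$, the choice of $s$ gives $x_p\ge(n+1)r_{s'}$, so $x_q\ge x_p-r_{s'}\ge\kappa x_p$. Thus $x_q$ is at least the gain times $x_p$ on every arc of the cycle. This is impossible, as the cycle has gain greater than 1.

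We set $\epsilon_s=1$, which satisfies (ii), and delete $s$. We repeat until no cycle has gain greater than 1. Then there is a vector $z>0$ on $V$ with $g_{uv}z_u\le z_v$ on bid arcs and $\kappa z_u\le z_v$ on the surviving links. Fix this vector.

*Second pass.* Start again from the bid arcs alone. Insert the surviving links $s=(u,v)$ in nonincreasing order of $z_u/r_s$.

To insert $s$, find a simple path $P$ of maximum gain from $v$ to $u$. If there is no such path, or its gain is at most 1, set $\epsilon_s=0$. Otherwise let $\Gamma$ be the product of the gains of the bid arcs of $P$, and set $\epsilon_s=1-1/\Gamma$. Since $\Gamma$ is at least the gain of $P$, inserting $s$ with gain $1-\epsilon_s$ preserves (i).

To prove (ii), consider the cycle formed by $s$ and $P$. For a link $s'=(p,q)$ of $P$, let $\Gamma_p$ be the product of the gains of the bid arcs from $p$ to $u$ on $P$. Chaining the admissibility inequalities around the cycle gives

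$$x_u\ \ge\ \Gamma x_u-\Gamma r_s-\sum_{s'=(p,q)\in P}\Gamma_pr_{s'} .$$

The inequalities for $z$ give $\Gamma_p\le\kappa^{-n}z_u/z_p\le3z_u/z_p$. Since $s'$ was inserted before $s$, it follows that $\Gamma_pr_{s'}\le3r_s$. Dividing by $\Gamma>1$ yields $\epsilon_sx_u\le3n\,r_s$.

*Running time.* In both passes, insert the links one at a time and maintain a positive vector that satisfies all current gain constraints. The initial vector is found by the Bellman–Ford algorithm. With this vector as a potential, Dijkstra's algorithm takes $O(n^2)$ operations to find a maximum gain cycle through a new link. If that gain is at most 1, it also updates the potential. Deletions leave the potential valid. Hence $O(n)$ runs suffice.

Each nonzero gain $1-\epsilon_s$ is the inverse of a product of at most $n$ numbers $g_{uv}$. Each updated potential is an old potential times at most $n$ gains. So all sizes are polynomial. ∎

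**Proof of Theorem 3.** Suppose that $T=\emptyset$ and every $\epsilon_s$ is zero. By (i) there is an $x>0$ that satisfies the bid constraints and is constant on each class. The corresponding $y$ is feasible and has $b(y)=0$.

Otherwise, consider the system

$$g_{uv}x_u\le x_v,\qquad(1-\epsilon_s)x_u-r_s\le x_v,\qquad\epsilon_sx_u\le3n\,r_s,\qquad x_v\le1\ \text{ on }T, \tag{3}$$

where the middle two constraints range over the links $s=(u,v)$. Every admissible $x$ satisfies (3), and at least one variable has an explicit upper bound.

From any node, follow a path in the network towards such a variable, replacing inner income arcs by paths of links. Stop at the first explicitly bounded variable. All arcs used have positive gain, since the tails of the other income arcs and of the deleted links are explicitly bounded. So every variable is bounded in (3).

By (i), propagating an upper bound backwards around a cycle never improves it. Hence $n$ rounds of Bellman–Ford give the greatest solution $\bar x$ of (3), and it is positive. Put $\bar y_v=\pi_v\bar x_v$. By Lemma 3, every feasible $y$ with $\|b(y)\|\le1$ satisfies $y\le\bar y$. Scaling gives the second part of (2).

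By (3), $|\bar x_u-\bar x_v|\le(3n+1)r_s$ on links. The forest path between the ends of an inner arc has fewer than $n$ edges, each at least as heavy as the arc. Hence $c_{uv}|\bar x_u-\bar x_v|\le12n^3$ on every inner arc. If $K$ is a class or $K=T$, and $v\in K$, then

$$b_v(\bar y)=\sum_{u\in K}c_{uv}(\bar x_u-\bar x_v)+\bar x_v\,b_v(\pi^K)+\sum_{u\in T\setminus K}c_{uv}\bar x_u .$$

Summed in absolute value over all $v$, the three terms contribute at most $12n^4(n-1)$, $n$ and $n$. This gives the first part of (2). ∎

## 4 Successive Contractions

The main algorithm is shown in Figure 1. We call the work done between two contractions a *stage*.

```
algorithm equilibrium(N)
  if N has one node then return y = 1
  apply Theorem 3 to N
  if it gives y with b(y) = 0 then return y
  y ← the ceiling;  f ← 0
  loop
    round(partition of V into single nodes)
    if some arc e is abundant then
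      return the lift of equilibrium(N/e)
    h ← the power of two with 2h ≤ max σ_v < 4h
    auction(h, 2h)
  end loop
end algorithm
```

**Fig. 1.** The contraction algorithm

Prices never decrease during a stage. If no arc is abundant, then $\|b(y)\|\le\|\sigma\|+2\|f\|\le2n^2M$. So (2) gives

$$\bar y\ \le\ y\ \le\ 2n^2M\,\bar y,\qquad\text{and hence}\qquad M\ge\frac1{2n^2}. \tag{4}$$

Initially $M\le6n^5$. The auction therefore only has to reduce the total surplus by a polynomial factor.

The procedure `round` serves only to keep the numbers short. It takes a partition of $V$ into *groups* and returns a nearby state, multiplying the prices in each group by a common factor that is at least 1. It is defined in Section 6, where we prove the following lemma. Put

$$D=30n^7,\qquad\nu=\frac1{2000\,n^5}.$$

**Lemma 5.** *Suppose that $\bar y\le y\le D\bar y$ and $M\le D$ at every call to `round` so far in a stage. Then the changes that these calls make to $\sigma$ have total $\ell_1$ norm at most $\nu$. Together, they raise each price by a factor of at most $3/2$.*

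All other changes are made by the procedure `bid` in Figure 2, which makes a set $S$ spend an amount $q$. The set first returns money that was bid on it from outside. Next it raises its prices. Finally it places what remains on arcs that have become tight.

```
procedure bid(S, q)
  d ← min(q, total flow on the bid arcs entering S)
  reduce the flows on these arcs by d in total;  q ← q − d
  if q = 0 then return                                  (here t = 0)
  J ← total money on the income arcs entering S
  R ← min of y_v/(γ_uv y_u) over the bid arcs (u,v) leaving S
  t ← min(q/J, R − 1)
  multiply the prices in S and the bid flows inside S by 1 + t
  add q − tJ units of flow to tight arcs leaving S
end procedure
```

**Fig. 2.** The elementary bid. An empty minimum and $q/0$ are infinite.

**Lemma 6.** *Let $S\neq\emptyset$, and suppose that $\sigma_v\ge q>0$ for all $v\in S$. Then `bid`$(S,q)$ produces a state and does not increase $M$. Let $\varphi=t\,\sigma(S)$, with $\sigma(S)$ taken just before the price rise. The change in the surpluses consists of three parts:*

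- *the nodes of $S$ make nonnegative* payments *totalling $q$;*
- *the nodes outside $S$ obtain nonnegative* receipts *totalling $q-\varphi$;*
- *the nodes of $S$ obtain nonnegative* feedback *totalling $\varphi$.*

*Proof.* The first and last steps move money directly from $S$ to its complement.

Suppose that the price rise is reached. Then no bid flow enters $S$, and the surpluses in $S$ are still positive. If a tight arc leaves $S$, then $t=0$. Otherwise no bid flow crosses the boundary of $S$, so $J\ge\sigma(S)>0$ and $t$ is finite. The rise keeps $y$ feasible and keeps every arc with flow tight.

Let $J_v$ be the income that $v\in S$ receives from outside $S$. When $t>0$, all other flows at $v$ are multiplied by $1+t$. So $\sigma_v$ changes by $t\sigma_v-tJ_v$. We count $tJ_v$ as a payment and $t\sigma_v$ as feedback. Nodes outside $S$ can only gain, and their total gain is determined by $\sigma(V)=0$. If $q-tJ>0$ in the last step, then $t=R-1$, so a tight arc is available.

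Finally, the surpluses in $S$ stay nonnegative, and $S$ loses exactly what the other nodes gain. Hence $M$ does not increase. ∎

## 5 A Fast Auction Using Nested Windows

Let $\ell=\lceil\log_2n\rceil$. The auction is shown in Figure 3. The open interval $(\alpha,\beta)$ is the *window* of a call. Its stopping rule uses the quantity

$$Z=\big(\text{decrease of }\sigma(V^+)\big)+\big(\text{increase of }\sigma(V^-)\big)+2\,\big(\text{total feedback}\big),$$

where all three terms are measured from the start of the call. The sets $V^+$, $V^-$ and $I$ stay fixed during the call.

```
procedure auction(α, β)
  V⁺ ← {v : σ_v ≥ β};  V⁻ ← {v : σ_v ≤ α};  I ← the other nodes
  τ ← (β − α)/(24ℓ);  θ ← (α + β)/2
  if I is empty then bid(V⁺, τ) and return
  while Z < τ do
    round(partition into V⁺, V⁻ and the single nodes of I)
    of the windows (α + 6τ, θ) and (θ, β − 6τ), choose one that
      contains σ_v for at most half of the nodes v in I
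    call auction on the chosen window
  end while
end procedure
```

**Fig. 3.** The nested auction

A call from the main loop has *depth* 0, and it and its descendants have *scale* $h$. A call with $I=\emptyset$ is a *leaf*. The *volume* $Y$ of a call is the sum, over its bids so far, of the payments by its set $V^+$, the receipts of its set $V^-$, and all feedback.

**Lemma 7.** *The following hold throughout a stage.*

*(a) We have $M\le7n^5$ and $\bar y\le y\le D\bar y$. Every scale satisfies $1/(8n^3)\le h\le4n^5$. During a call of scale $h$, all surpluses are at most $5h$.*

*(b) A call of depth $d$ has $|I|<2^{\ell-d}$, so $d\le\ell$. It has $\tau=\rho_dh$, where $\rho_d\ge2^{-d}/(48\ell)$ is the same for all calls of depth $d$. In particular, $\tau\ge2\nu$.*

*(c) During a call, $Y\le4\tau$. Moreover, $\sigma_v\ge\beta-5\tau$ on $V^+$ and $\sigma_v\le\alpha+5\tau$ on $V^-$.*

*(d) A completed call has $Y\ge\tau/4$.*

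*Proof.* We use induction on time. In particular, Lemma 5 applies to every call to `round` up to and including the current step.

(b) By (c), the sets $V^+$ and $V^-$ of a call are contained in the corresponding sets of each subcall. So $|I|$ is at least halved from one depth to the next. At depth 0 both sets are nonempty, and $|I|<2^\ell$.

The width of the window is multiplied by $\frac12(1-\frac1{2\ell})$ at each level. At depth $d\le\ell$ it is therefore at least $2^{-d-1}h$. With (a), this gives $\tau\ge1/(768n^5)\ge2\nu$.

(c) A leaf has $\beta>\tau$, so Lemma 6 applies to its bid, and its volume is $2\tau$. Within any call, every bidding set contains $V^+$ and avoids $V^-$. The nodes of $V^+$ thus only pay and obtain feedback, and the nodes of $V^-$ only receive. Allowing for rounding,

$$Y-\nu\ \le\ Z\ \le\ 2Y+\nu. \tag{5}$$

Hence $Y<2\tau$ whenever a subcall is started. A subcall adds at most its own volume to $Y$, and $\tau$ is at least halved at each level. Summing over the chain of active calls gives $Y\le4\tau$. A node of $V^+$ loses at most $Y+\nu\le5\tau$ during the call, and a node of $V^-$ gains at most this amount.

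(d) This is clear for a leaf. Any other call ends with $Z\ge\tau$, and (5) gives $Y\ge(\tau-\nu)/2\geq\tau/4$.

(a) By Lemmas 5 and 6, $M\le6n^5+\nu$. When a call of depth 0 starts, (4) holds and $M/n\le\max_v\sigma_v\le M$. This gives the bounds on $h$, and also $y\le14n^7\bar y$ at that moment.

The total feedback of that call is at most $4\rho_0h\le h/6$. At each price rise $\sigma(S)\ge h$, so the values of $t$ sum to at most $1/6$. Thus $y\le14n^7\cdot e^{1/6}\cdot\frac32\,\bar y\le D\bar y$ during the call.

A node that obtains a receipt ends that bid with surplus below $2h$, by (c) applied to the leaf. All other increases come from feedback and rounding. So the surpluses stay below $4h+h/6+\nu\le5h$. ∎

### The number of calls

**Lemma 8.** *A stage makes $O(4^d\,n\log^3n)$ calls of depth $d$.*

*Proof.* Consider any finite initial part of the stage. At most one call of each depth is incomplete, so it is enough to count the completed calls.

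We first bound the feedback. Let $\Lambda=\sum\varphi/h$, summed over all bids, each taken with its own scale. A bid has $t\le1$ and

$$\varphi/h\ \le\ 5\,t\,|S|\ \le\ 10\,|S|\ln(1+t).$$

Prices never fall and stay between $\bar y$ and $D\bar y$. Hence

$$\Lambda\ \le\ 10\,n\ln D=O(n\log n). \tag{6}$$

For each scale $k$, let $\psi_k$ be the convex function that vanishes on $(-\infty,k]$ and has derivative

$$\psi_k'(s)=\min(s-k,\,k)/k^2\qquad\text{for }s\ge k.$$

Put $P_k=\sum_v\psi_k(\sigma_v)\ge0$. When scale $k$ is first used, all surpluses are below $4k$, so $P_k\le3n$. We follow $P_k$ from that moment on. Rounding increases it by at most $\nu/k\le1$ in total.

Consider a bid of scale $h$ that changes $\sigma$ by $\Delta$, and let $\theta\in(h,2h)$ be the midpoint of the window of its leaf. Since $\sum_v\Delta_v=0$, the change in $P_k$ is

$$\int_0^1\sum_v\big(\psi_k'(\sigma_v+s\Delta_v)-\psi_k'(\theta)\big)\,\Delta_v\;ds. \tag{7}$$

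By Lemma 7(c), the nodes of the bidding set stay above $\theta$ and the other nodes stay below $\theta$. Split $\Delta$ as in Lemma 6. Then no payment or receipt makes a positive contribution to (7).

Feedback contributes nothing if $k\le h/2$, because $\psi_k'$ is then constant above $h$. It contributes nothing if $k\ge8h$, because all surpluses are at most $5h$. For $k\in\{h,2h,4h\}$ it contributes at most $\varphi/k$. Over all bids and all scales, feedback therefore adds at most $2\Lambda$ to the potentials.

Now take a call of depth $d$ and scale $h$. Each of its bids has $\alpha+6\tau\le\theta\le\beta-6\tau$. By Lemma 7(c), the nodes of its set $V^+$ stay at or above $\theta+\tau$, and the nodes of its set $V^-$ stay at or below $\theta-\tau$. Both values lie in $[h,2h]$. So each unit paid by $V^+$ or received by $V^-$ contributes at most $-\tau/h^2$ to the change in $P_h$.

Calls of depth $d$ are disjoint in time, and the number $H$ of scales is $O(\log n)$. Writing $\Phi$ for the total feedback of a call, we obtain

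$$\sum_{\text{calls of depth }d}\frac{\tau}{h^2}\,(Y-\Phi)\ \le\ (3n+1)H+2\Lambda.$$

Since $\tau\le h$, the terms $\tau\Phi/h^2$ sum to at most $\Lambda$. By Lemma 7(d), each completed call has $\tau Y/h^2\ge\rho_d^2/4$. The number of completed calls is thus at most $4\big((3n+1)H+3\Lambda\big)/\rho_d^2$. Now apply (6) and Lemma 7(b). ∎

### Implementation

The *groups* of a call are $V^+$, $V^-$ and the single nodes of $I$. The groups of the main loop are the single nodes. Every group of a subcall is a union of groups of its caller. Consequently, during a call, the prices and bid flows inside one group change only by a common factor.

A call never looks inside its groups. For each group it stores this factor. For each ordered pair $(P,Q)$ of distinct groups it stores:

- the total money $C_{PQ}$ on income arcs from $P$ to $Q$;
- the total bid flow $F_{PQ}$ from $P$ to $Q$;
- the least ratio $R_{PQ}=\min y_v/(\gamma_{uv}y_u)$ over bid arcs from $P$ to $Q$.

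The surpluses of the groups are computed from $C$ and $F$. Each call reports its total feedback to its caller, so $Z$ is available as well. A leaf has two groups and executes its bid in $O(1)$ operations.

Suppose that the caller has $k$ groups. It builds the table of a subcall in $O(k^2)$ operations, by taking sums and minima. At the same time it fixes how the flow of each merged pair will be shared among its constituent pairs. If that flow is positive, the shares are proportional to the present flows. Otherwise the whole share goes to one constituent pair with least ratio $R$.

In both cases only pairs with least ratio have a positive share. They keep the least ratio during the subcall, because groups move by common factors. Following the shares through all levels therefore defines a state of the network at every moment. On this state, the operation of a leaf is a bid as in Figure 2.

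When the subcall returns, the caller updates $C$ and $R$ from the factors. It updates $F$ from the shares, or from the factor if both ends of the pair were merged into one group. This again takes $O(k^2)$ operations.

**Theorem 4.** *A stage finds equilibrium prices or an abundant arc in $O(n^3\log^5n)$ operations.*

*Proof.* The ceiling costs $O(n^3)$. By Lemma 8 the main loop terminates, and it can do so only with an abundant arc.

By Lemma 7(b), the caller of a call of depth $d$ has $k=O(n/2^d)$ groups. Starting and finishing the call costs $O(k^2)$. The rounding that precedes it costs $O(k^2\log n)$, by Lemma 9 below. By Lemma 8, the calls of one depth cost $O(n^3\log^4n)$ together. There are $\ell+1$ depths. ∎

## 6 Bounding the Size of the Numbers

We cannot simply round each price. That would destroy tightness, and an income arc may carry so much money that a tiny relative error swamps the surpluses. Instead we round ratios of prices, with a precision that depends on the money flowing between the two nodes.

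In this section $x_v=y_v/\bar y_v$, and

$$W_{uv}=1+a_{uv}\bar y_u+a_{vu}\bar y_v.$$

For each ordered pair of distinct groups $(P,Q)$, the table also stores a pair $(u,v)\in P\times Q$ with the largest weight $W_{uv}$. We denote this weight by $W_{PQ}$, and we store the current ratio $x_u/x_v$ with it. These entries are maintained in the same way as $R$. In the main loop we add, for rounding only, an isolated node with $y=\bar y=1$, which plays the role of $V^-$.

The $i$-th call to `round` in a stage uses the precision $\varepsilon=\nu/(12n^2D^2i^2)$. It has three steps.

1. For each pair $(P,Q)$ with stored nodes $(u,v)$, find the least number $\xi_{PQ}\ge x_u/x_v$ of the form $1+j\varepsilon/W_{PQ}$, with $j$ an integer.
2. Find the greatest factors $\lambda_P$ such that $\lambda_{V^-}=1$ and, for all pairs,
$$\lambda_P\le R_{PQ}\,\lambda_Q,\qquad \lambda_Q\le\lambda_P\ \text{ if }F_{PQ}>0,\qquad \lambda_P\le\xi_{PQ}\frac{x_v}{x_u}\,\lambda_Q. \tag{8}$$
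Multiply the prices in $P$, and the bid flows with tail in $P$, by $\lambda_P$.
3. Round each $F_{PQ}$ down to a multiple of $\varepsilon$.

All coefficients in (8) are at least 1. Hence Dijkstra's algorithm finds the factors, and $\lambda_P\ge1$. The first two families of constraints keep the prices feasible and the arcs with flow tight.

**Proof of Lemma 5.** Since $1\le x\le D$, the last constraint in (8) gives $\lambda_P/\lambda_Q\le1+\varepsilon D/W_{PQ}$. Thus

$$\lambda_P\le1+\varepsilon D\le2\qquad\text{and}\qquad|\lambda_P-\lambda_Q|\le2\varepsilon D/W_{PQ}.$$

Write $\lambda_v$ for the factor of the group of $v$. The two ends of an arc with flow have the same factor. So step 2 changes $\sigma_v$ by

$$(\lambda_v-1)\sigma_v+\sum_ua_{uv}y_u(\lambda_u-\lambda_v).$$

As $a_{uv}y_u\le DW_{uv}$, this change has norm at most $2\varepsilon DM+2n^2\varepsilon D^2$. Step 3 adds at most $2n^2\varepsilon$. The total is at most $6n^2D^2\varepsilon=\nu/(2i^2)$, and these bounds sum to less than $\nu$. The product of the factors $1+\varepsilon D$ is at most $e^\nu<3/2$. ∎

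**Lemma 9.** *A call to `round` with $k$ groups takes $O(k^2\log n)$ operations.*

*Proof.* It suffices to show that the integers sought in steps 1 and 3 have absolute value $n^{O(1)}$. Each can then be found by doubling and bisection.

By Lemma 8, a stage has $n^{O(1)}$ bids and roundings, so $1/\varepsilon=n^{O(1)}$. Each bid adds at most $4n^5$ units of flow, and the later price rises multiply this flow by at most $D$. Hence $\|f\|$ and $\|b(y)\|$ are $n^{O(1)}$. This settles step 3.

Lemma 2 applied to $z=y-x_v\bar y$ gives

$$a_{uv}\bar y_u\,|x_u-x_v|\ \le\ \|b(y)\|+D\,\|b(\bar y)\|=n^{O(1)}.$$

The same holds with $u$ and $v$ exchanged. Hence $W_{uv}\,|x_u/x_v-1|=n^{O(1)}$, which settles step 1. ∎

**Lemma 10.** *All numbers in a stage have size polynomial in the size of its network.*

*Proof.* Call the numbers $\gamma_{uv}>0$, $\bar y_v$ and $\xi_{PQ}$, together with their inverses, *atoms*. They have polynomial size, by Theorem 3 and the proof of Lemma 9. We first consider the state at the start of a call, which has just been rounded by the caller.

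*Prices.* After step 2, each group is joined to $V^-$ by a simple path of constraints (8) that hold with equality. Each such equality expresses the ratio of the new prices of two nodes as a product of at most three atoms. These ratios telescope at groups that are single nodes. So at the start of a call of depth 0, every price is a product of at most $K_0=3n$ atoms.

Suppose that the prices at the start of a call of depth $d$ are products of at most $K_d$ atoms. During this call the prices in $V^-$ do not change, and neither do the ratios of prices in $V^+$. A simple path meets $V^+$ at most once. After each rounding by this call, a price is therefore a product of at most $3n$ atoms, one price in $V^-$, and at most one ratio of prices in $V^+$. We may thus take $K_{d+1}=3K_d+3n$. Since $d\le\ell$, we have $K_d=n^{O(1)}$.

*Flows.* Rounded flows have $O(\log n)$ bits. So do the shares, since they are fixed immediately after a rounding. If an arc joins two different groups of the caller, its flow is a rounded flow times at most $\ell$ shares.

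Otherwise, consider the outermost active call in which both ends of the arc lie in one group. At the start of that call the flow had the form just described. Since then it has been multiplied by the ratio of the present price of its tail to the price at that time. In both cases the flow has polynomial size.

At most one bid takes place between two consecutive roundings, so every state has polynomial size. The table entries are sums and ratios of quantities from such states. Dijkstra's algorithm forms products of at most $n$ coefficients, and each feedback total is a sum of polynomially many terms. ∎

**Proof of Theorem 1.** Form the network of the market and apply Lemma 1. If an income arc joins two components, report that there is no equilibrium. Otherwise run the algorithm of Figure 1 on each component.

Every contraction removes a node, so there are at most $n$ stages in all. By Theorem 4 they take $O(n^4\log^5n)$ operations. By Theorem 2 the lifted vectors are equilibrium price vectors. One maximum flow computation on the tight arcs, which takes $O(n^3)$ operations [16], then gives the allocation.

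It remains to check that sizes do not grow from one stage to the next. Each contraction makes one original bid arc tight, and these arcs form a forest. The price of an original node is therefore the price of its contracted node times a product of fewer than $n$ utilities and their inverses. Hence every contracted network has polynomial size. Each stage starts from its network alone, so Lemma 10 bounds all the numbers. ∎
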